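# CONDITIONAL CURVES AND POISSON PROCESSES: A DIRECT PROOF OF THE HELLINGER APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Falk and Reiss showed that the observations of an i.i.d. sample whose covariates fall in a small window are close, in Hellinger distance, to a Poisson process whose marks follow the conditional distribution at the center of the window. Their main assumption is a weighted Lipschitz condition on the square root of the joint density. We prove their theorem, with the same assumptions and rate, by writing the Hellinger affinity as one binomial expectation and bounding it by means of two moments. No intermediate Poisson process and no earlier Poisson approximation theorem is used. With one additional differentiation, the same computation gives their faster rate for the marks under a first order expansion of the density, and their results for several disjoint windows.

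*AMS subject classifications.* Primary 60G55; secondary 62G08.

*Key words and phrases.* Conditional distribution, empirical point process, Poisson process, Hellinger affinity.

## 1. Introduction

Local estimators of a conditional d.f. $F(\cdot|\mathbf x)$ treat the responses whose covariates lie near $\mathbf x$ as if they were drawn from $F(\cdot|\mathbf x)$ itself. The main theorem of Falk and Reiss (1992a), restated as Theorem 1 below, bounds the resulting error for all such estimators at once. See Falk, Hüsler and Reiss (2011) for the surrounding theory, and Bugni, Canay and Kim (2026) for recent work on the nearest neighbor version.

The original proof inserts a Poisson process with the same intensity as the empirical process and then quotes two results. One is the formula for the distance between two Poisson processes [Liese and Vajda (1987); see also Leskelä (2024)]. The other, from Falk and Reiss (1992b), bounds the cost of Poissonization by $3^{1/2}p$ for every sample size $n$, where $p$ is the probability of the window. This uniformity in $n$ is the hard part. A bound of the same order can now be obtained by reducing to the number of points and applying an information-theoretic estimate for the binomial distribution. Such estimates have been derived from Stirling numbers [Harremoës and Ruzankin (2004)], from Poincaré and logarithmic Sobolev inequalities [Kontoyiannis, Harremoës and Johnson (2005)] and from an integral representation [Adell, Lekuona and Yu (2010)].

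Our proof rests on two observations. First, the intermediate process can be dropped. The affinity between the empirical process and the final Poisson process is an explicit finite sum, and a suitable choice of binomial weights allows it to be estimated in one step. Second, Theorem 1 does not need the uniform bound. Two binomial moments give a squared Poissonization error of order $p^2+np^3$, and $np^3$ is absorbed by the bias term already present in the theorem.

The tools are classical. We use the Janossy densities of a finite point process [Daley and Vere-Jones (2003)] and the inequality $1-e^{-t}\le t$, as in the usual comparison of Hellinger distance with relative entropy. Our binomial weights come from the geometric mean of two densities, a device familiar from the variational formula for Rényi divergences [van Erven and Harremoës (2014)].

Theorems 1–5 are numbered as in Falk and Reiss (1992a) and, apart from explicit constants, are due to them. The first half of Section 2 contains the whole proof of Theorem 1. The second half treats the marginal process, and Section 3 treats several points. For these extensions we do use a uniform bound, which we prove by the differentiation argument of Adell, Lekuona and Yu (2010). Section 4 gives a short proof of the transfer of Berry–Esseen bounds to conditional functionals.

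## 2. Poisson model at a single point

Let $(\mathbf X_i,\mathbf Y_i)$, $1\le i\le n$, be independent copies of a random vector $(\mathbf X,\mathbf Y)$ in $\mathbb R^d\times\mathbb R^m$, and fix $\mathbf x\in\mathbb R^d$. We assume throughout that there is a joint Lebesgue density $f(\mathbf z,\mathbf y)$ for $\mathbf z$ near $\mathbf x$, and that the marginal density $g(\mathbf z)=\int f(\mathbf z,\mathbf y)\,d\mathbf y$ is continuous and positive at $\mathbf x$. Thus $F(\cdot|\mathbf x)$ has density $f(\mathbf x,\cdot)/g(\mathbf x)$.

Products, quotients and powers of vectors are taken componentwise. For a bandwidth $\mathbf a_n\in(0,\infty)^d$ write

$$\mathbf b=\mathbf a_n^{1/d},\qquad \gamma=\prod_{j=1}^d b_j,\qquad Q=[-1/2,1/2]^d,\qquad S=Q\times\mathbb R^m .$$

The window $\mathbf x+\mathbf bQ$ has volume $\gamma$. With $\varepsilon$ denoting a Dirac measure, the point processes on $S$ to be compared are

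$$N_n=\sum_{i:\ \mathbf X_i\in\mathbf x+\mathbf bQ}\varepsilon_{((\mathbf X_i-\mathbf x)/\mathbf b,\,\mathbf Y_i)},\qquad N_n^*=\sum_{i=1}^{\tau}\varepsilon_{(\mathbf U_i,\mathbf W_i)} .$$

Here $\tau$ is Poisson with mean $ng(\mathbf x)\gamma$, the $\mathbf U_i$ are uniform on $Q$, the $\mathbf W_i$ have d.f. $F(\cdot|\mathbf x)$, and all these variables are independent. So $N_n^*$ is a Poisson process with intensity density $n\gamma f(\mathbf x,\mathbf y)$ on $S$.

If the laws of two random elements have densities $\pi$ and $\pi^*$, their Hellinger distance $H$ and affinity $A$ are given by

$$H^2=\int(\sqrt\pi-\sqrt{\pi^*})^2=2(1-A),\qquad A=\int\sqrt{\pi\pi^*}.$$

**THEOREM 1.** *Assume that, for all $\boldsymbol\delta$ in a neighborhood of $\mathbf 0$ and all $\mathbf y$,*

$$f(\mathbf x+\boldsymbol\delta,\mathbf y)^{1/2}=f(\mathbf x,\mathbf y)^{1/2}\{1+O(|\boldsymbol\delta|r(\mathbf y))\},\tag{2.1}$$

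*where $\int r(\mathbf y)^2f(\mathbf x,\mathbf y)\,d\mathbf y<\infty$. Then, uniformly in $n$ and in sufficiently small $|\mathbf a_n|$,*

$$H(N_n,N_n^*)=O\big(\gamma+(n\gamma)^{1/2}|\mathbf b|\big).$$

REMARK. In (2.1), and in (2.7) below, we take $r\ge0$ and absorb the constant of the $O$-term into $r$.

The computation is easiest to read in general notation. Let $\lambda$ be a $\sigma$-finite measure on a Borel subset of a Euclidean space. For integrable functions $u,v\ge0$ put

$$p=\int u\,d\lambda,\qquad q=\int v\,d\lambda,\qquad s=\int\sqrt{uv}\,d\lambda,\qquad \Delta^2=\int(\sqrt u-\sqrt v)^2d\lambda=p+q-2s .$$

Since $p-s=\int\sqrt u(\sqrt u-\sqrt v)\,d\lambda$, the Cauchy–Schwarz inequality gives

$$s^2\le pq,\qquad (p-s)^2\le p\Delta^2.\tag{2.2}$$

Suppose $p\le1$. Each of $n$ independent trials yields no point with probability $1-p$, and otherwise one point with density $u/p$. Let $N$ be the process of these points, and let $N^*$ be a Poisson process with intensity density $nv$.

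**LEMMA 1.** *If $p,q<1$, then*

$$H^2(N,N^*)\le\frac{n\Delta^2}{1-p}+\frac{s^2+ns^3}{2}.$$

PROOF. On configurations of $k$ points, use as reference measure the image of $\lambda^k/k!$ under $(\zeta_1,\dots,\zeta_k)\mapsto\sum\varepsilon_{\zeta_i}$. Write $(n)_k=n(n-1)\cdots(n-k+1)$. There are $(n)_k/k!$ choices for the $k$ trials that yield a point, while $N^*$ consists of a Poisson$(nq)$ number of independent points with density $v/q$. Hence $N$ and $N^*$ have the densities

$$(n)_k(1-p)^{n-k}\prod_{i=1}^k u(\zeta_i)\qquad\text{and}\qquad n^ke^{-nq}\prod_{i=1}^k v(\zeta_i).$$

Integrating the square root of their product, we get

$$A=\sum_{k=0}^n\frac{s^k}{k!}\Big\{(n)_k\,n^k(1-p)^{n-k}e^{-nq}\Big\}^{1/2}.$$

Let $K$ be binomial with parameters $n$ and $s$; note that $s<1$ by (2.2). Factoring $P\{K=k\}=(n)_ks^k(1-s)^{n-k}/k!$ out of the $k$th term shows that $A=Ee^{-R/2}$, where

$$R=nq+(n-K)\log\frac{(1-s)^2}{1-p}+\psi(K),\qquad \psi(k)=\log\frac{(n)_k}{n^k}=\sum_{j=0}^{k-1}\log\Big(1-\frac jn\Big).$$

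Therefore

$$H^2=2E(1-e^{-R/2})\le ER=n\Big\{q-s+(1-s)\log\frac{1-s}{1-p}\Big\}+D(s),\tag{2.3}$$

with

$$D(s)=ns+n(1-s)\log(1-s)+E\psi(K).\tag{2.4}$$

By $\log t\le t-1$ and (2.2), the expression in braces in (2.3) is at most

$$q-s+\frac{(1-s)(p-s)}{1-p}=\Delta^2+\frac{(p-s)^2}{1-p}\le\frac{\Delta^2}{1-p}.\tag{2.5}$$

Finally, $\log(1-s)\le-s-s^2/2$, $\psi(k)\le-k(k-1)/(2n)$ and $EK(K-1)=n(n-1)s^2$, so that

$$D(s)\le ns-n(1-s)\Big(s+\frac{s^2}2\Big)-\frac{(n-1)s^2}{2}=\frac{s^2+ns^3}{2}.\qquad\square$$

PROOF OF THEOREM 1. The pair $(N_n,N_n^*)$ is of the form $(N,N^*)$, with Lebesgue measure on $S$ and

$$u(\mathbf z,\mathbf y)=\gamma f(\mathbf x+\mathbf b\mathbf z,\mathbf y),\qquad v(\mathbf z,\mathbf y)=\gamma f(\mathbf x,\mathbf y).$$

Condition (2.1) gives

$$\Delta^2\le M\gamma|\mathbf b|^2,\qquad M:=\int r(\mathbf y)^2f(\mathbf x,\mathbf y)\,d\mathbf y.\tag{2.6}$$

Since $g$ is bounded near $\mathbf x$, the numbers $p$, $q$ and hence $s$ are $O(\gamma)$. For small $|\mathbf b|$ we thus have $p,q\le1/2$, and also $\gamma\le|\mathbf b|^d\le|\mathbf b|$. By Lemma 1,

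$$H^2(N_n,N_n^*)=O\big(n\gamma|\mathbf b|^2+\gamma^2+n\gamma^3\big)=O\big(\gamma^2+n\gamma|\mathbf b|^2\big).\qquad\square$$

This completes the proof of the main theorem. We turn to statistics that ignore the positions of the covariates within the window. These depend only on the marginal process, which is compared with its Poisson counterpart:

$$N_n(\cdot|\mathbf x)=N_n(Q\times\cdot),\qquad N_n^*(\cdot|\mathbf x)=N_n^*(Q\times\cdot)=\sum_{i=1}^\tau\varepsilon_{\mathbf W_i}.$$

**THEOREM 2.** *Let $\beta>0$ and $\kappa=1+\min(1,\beta)$. Assume that, for all $\boldsymbol\delta$ in a neighborhood of $\mathbf 0$ and all $\mathbf y$,*

$$f(\mathbf x+\boldsymbol\delta,\mathbf y)^{1/2}=f(\mathbf x,\mathbf y)^{1/2}\big\{1+\langle\boldsymbol\delta,\mathbf h(\mathbf y)\rangle+O(|\boldsymbol\delta|^{1+\beta}r(\mathbf y))\big\},\tag{2.7}$$

*where $\int(|\mathbf h|^4+r^4)f(\mathbf x,\mathbf y)\,d\mathbf y<\infty$. Then, uniformly in $n$ and in sufficiently small $|\mathbf a_n|$,*

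$$H\big(N_n(\cdot|\mathbf x),N_n^*(\cdot|\mathbf x)\big)=O\big(\gamma+(n\gamma)^{1/2}|\mathbf b|^{\kappa}\big).$$

For $d=1$ the bias term no longer absorbs $n\gamma^3$, so we estimate (2.4) more closely. The quantity $D(s)$ is the relative entropy of the binomial$(n,s)$ law with respect to the Poisson$(ns)$ law. The bound (2.8) below is known [see Harremoës, Johnson and Kontoyiannis (2010), formula (14)], and the expression for $D'$ is from Adell, Lekuona and Yu [(2010), Lemma 3]. We derive both.

**LEMMA 2.** *For all $p\le1$ and $q<\infty$,*

$$H(N,N^*)\le12q+4n^{1/2}\Delta .$$

PROOF. As $H\le\sqrt2$, we may assume $q\le1/8$ and $\Delta^2\le1/8$. Then $p\le2q+2\Delta^2\le1/2$, and $s\le1/2$.

Regard (2.4) as a function of the binomial parameter $t\in[0,1)$, and let $J$ be binomial with parameters $n-1$ and $t$. Termwise differentiation gives

$$\frac{d}{dt}\sum_{k=0}^n\binom nk t^k(1-t)^{n-k}\psi(k)=nE\{\psi(J+1)-\psi(J)\}=nE\log(1-J/n).$$

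Consequently,

$$D'(t)=nE\log\frac{1-J/n}{1-t}\le nE\,\frac{t-J/n}{1-t}=\frac t{1-t}.$$

Since $D(0)=0$, it follows that

$$D(s)\le\frac{s^2}{2(1-s)}.\tag{2.8}$$

The right side is at most $s^2\le pq\le2q^2+\Delta^2$. Now (2.3) and (2.5) yield $H^2\le2q^2+3n\Delta^2$, which implies the claim. $\square$

PROOF OF THEOREM 2. On $\mathbb R^m$ take

$$u(\mathbf y)=\gamma\int_Qf(\mathbf x+\mathbf b\mathbf z,\mathbf y)\,d\mathbf z,\qquad v(\mathbf y)=\gamma f(\mathbf x,\mathbf y).$$

We bound $\Delta$ by the symmetry argument of Falk and Reiss (1992a). Put $\boldsymbol\delta=\mathbf b\mathbf z$ in (2.7) and call the remainder $\rho$, so that $|\rho|\le|\mathbf b|^{1+\beta}r$. After squaring, the term $2\langle\mathbf b\mathbf z,\mathbf h\rangle$ integrates to zero over $Q$. Thus, for $|\mathbf b|\le1$,

$$|u-v|=v\,\Big|\int_Q\big\{2\rho+(\langle\mathbf b\mathbf z,\mathbf h\rangle+\rho)^2\big\}\,d\mathbf z\Big|\le2v\,|\mathbf b|^\kappa\,(r+|\mathbf h|^2+r^2).$$

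Where $v=0$ we have $u=0$, and elsewhere $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$. Hence

$$\Delta^2\le M'\gamma|\mathbf b|^{2\kappa},\qquad M':=4\int(r+|\mathbf h|^2+r^2)^2f(\mathbf x,\mathbf y)\,d\mathbf y<\infty.\tag{2.9}$$

Apply Lemma 2 with $q=g(\mathbf x)\gamma$. $\square$

## 3. Conditioning at several points

Let $\mathbf x_1,\dots,\mathbf x_L$ satisfy the standing assumptions of Section 2. Their number $L$ may depend on $n$. A subscript $l$ marks the quantities belonging to $\mathbf x_l$, including the constants $M_l$ and $M_l'$ of (2.6) and (2.9).

We assume that the windows $\mathbf x_l+\mathbf b_lQ$ are pairwise disjoint. We also assume that they are small, in the sense that $|\mathbf b_l|\le1$ and $\mathbf b_lQ$ lies in the neighborhood on which the relevant expansion at $\mathbf x_l$ holds. The empirical processes $N_{n,l}$ are all built from the same sample, whereas the Poisson processes $N_{n,l}^*$ are taken to be independent.

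**THEOREM 3.** *If the windows are disjoint and small, and (2.1) holds at each $\mathbf x_l$, then*

$$H\big((N_{n,l})_{l\le L},(N^*_{n,l})_{l\le L}\big)\le12\sum_{l=1}^Lg(\mathbf x_l)\gamma_l+4\Big(n\sum_{l=1}^LM_l\gamma_l|\mathbf b_l|^2\Big)^{1/2}.$$

PROOF. A vector of $L$ point measures on $S$ is the same thing as one point measure on $\{1,\dots,L\}\times S$. On this space put $u(l,\cdot)=u_l$ and $v(l,\cdot)=v_l$, with $u_l,v_l$ as in the proof of Theorem 1. Each observation falls in at most one window, so the empirical vector is the process $N$. The restrictions of a Poisson process to disjoint sets are independent, so the Poisson vector is $N^*$. Moreover,

$$q=\sum_l g(\mathbf x_l)\gamma_l,\qquad\Delta^2=\sum_l\Delta_l^2.$$

The claim follows from Lemma 2 and (2.6). $\square$

**THEOREM 4.** *If the windows are disjoint and small, and (2.7) holds at each $\mathbf x_l$ with exponent $\beta_l>0$, then, with $\kappa_l=1+\min(1,\beta_l)$,*

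$$H\big((N_n(\cdot|\mathbf x_l))_{l\le L},(N_n^*(\cdot|\mathbf x_l))_{l\le L}\big)\le12\sum_{l=1}^Lg(\mathbf x_l)\gamma_l+4\Big(n\sum_{l=1}^LM_l'\gamma_l|\mathbf b_l|^{2\kappa_l}\Big)^{1/2}.$$

PROOF. Argue in the same way on $\{1,\dots,L\}\times\mathbb R^m$, with $u_l,v_l$ from the proof of Theorem 2 and with (2.9) in place of (2.6). $\square$

REMARK. Falk and Reiss (1992a) absorb $g(\mathbf x_l)$, $M_l$ and $M_l'$ into $O$-symbols. Their form of the bounds follows for any fixed set of points, and also for $L\to\infty$ when these constants stay bounded.

## 4. Application to conditional functionals

Let $m=1$. Denote by $K_n$ the number of covariates in the window at $\mathbf x$, and by $F_n(\cdot|\mathbf x)$ the empirical d.f. of the corresponding responses. Let $G_k$ be the empirical d.f. of $W_1,\dots,W_k$. We estimate a real parameter $\mu=T(F(\cdot|\mathbf x))$ by means of functionals $T_k$ such that $T_k(G_k)$ is a measurable function of the sample. For an empty sample the estimator takes an arbitrary fixed value. Write $\theta=ng(\mathbf x)\gamma$, and let $\Phi$ and $\varphi$ be the standard normal d.f. and density.

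**THEOREM 5.** *Assume that, for some $\sigma,C>0$ and $\alpha\in(0,1)$,*

$$\sup_t\big|P\{k^{1/2}(T_k(G_k)-\mu)/\sigma\le t\}-\Phi(t)\big|\le Ck^{-\alpha},\qquad k\ge1.\tag{4.1}$$

*Then*

$$\begin{aligned}&\sup_t\big|P\{\theta^{1/2}(T_{K_n}(F_n(\cdot|\mathbf x))-\mu)/\sigma\le t\}-\Phi(t)\big|\\&\qquad\le(2C+2)\,\theta^{-\min(1/2,\alpha)}+H\big(N_n(\cdot|\mathbf x),N_n^*(\cdot|\mathbf x)\big).\end{aligned}$$

PROOF. The bound is trivial for $\theta<1$, so let $\theta\ge1$. The probabilities that two laws give to an event differ by at most their Hellinger distance. We may therefore replace the estimator by $T_\tau(G_\tau)$ at the cost of the last term. Put

$$e_k=\sup_t\big|P\{\theta^{1/2}(T_k(G_k)-\mu)/\sigma\le t\}-\Phi(t)\big|.$$

For $c\ge1/2$, the derivative of $c\mapsto\Phi(t\sqrt c)$ has modulus $|t|\sqrt c\,\varphi(t\sqrt c)/(2c)\le1$. Hence (4.1) gives

$$e_k\le2C\theta^{-\alpha}+|k/\theta-1|,\qquad k\ge\theta/2.$$

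For $k<\theta/2$ we have $e_k\le1\le2|k/\theta-1|$. Since $\tau$ is independent of the $W_i$ and has mean and variance $\theta$, the remaining error is at most

$$Ee_\tau\le2C\theta^{-\alpha}+2E|\tau/\theta-1|\le2C\theta^{-\alpha}+2\theta^{-1/2}.\qquad\square$$

EXAMPLE (Regression mean). Suppose that $F(\cdot|\mathbf x)$ has variance $\sigma^2>0$ and a finite third absolute moment. By the Berry–Esseen theorem, the sample mean satisfies (4.1) with $\alpha=1/2$. If (2.7) holds with $\beta=1$ and $|\mathbf b|$ is small, Theorems 2 and 5 show that the normal approximation to the average response in the window has error

$$O\big((n\gamma)^{-1/2}+\gamma+(n\gamma)^{1/2}|\mathbf b|^2\big).$$

This and other applications are discussed in Section 4 of Falk and Reiss (1992a).
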